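# Oblivious Transfer over an Erasure Channel When the Wiretapper Moves Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study string oblivious transfer between honest-but-curious Alice and Bob. Alice's $n$ transmitted bits reach Bob and an eavesdropper Eve through independent binary erasure channels with erasure probabilities $\epsilon_1$ and $\epsilon_2$. After hearing the entire public discussion, Eve may also read $\mu n$ of these bits, chosen adaptively. We determine the capacity under both 2-privacy (Eve may collude with either party) and 1-privacy (no collusion). The capacities stay the same if each query may be any Boolean function of the transmission from a class fixed in advance, provided that the class contains the single bits and has at most $2^{2^{n/\log^4 n}}$ members. We also find the best rates of protocols in which Bob's messages ignore the values he received. These rates can be zero when both capacities are positive.

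## I. Introduction

Two parties who distrust each other can compute any function of their data with unconditional security if a suitable noisy channel connects them [1], [2]. The usual intermediate step is 1-of-2 string oblivious transfer (OT). Here Bob obtains one of Alice's two strings and learns nothing about the other, while Alice does not learn which one he took.

The largest string length per channel use is the OT capacity [3], which Ahlswede and Csiszár [4] found for the binary erasure channel (BEC). Mishra, Dey, Prabhakaran and Diggavi [5] added an eavesdropper with an independent BEC and determined the 2-private and 1-private capacities. They later treated more strings, malicious users and degraded channels [6]. Pei, Kang and Liu [7] found the 1-private capacity for nonnegatively correlated erasures.

In these works the channel decides what Eve sees. The protocol of [5] relies on this, since Bob announces the positions from which the keys will be made. But Alice must store her transmission until that announcement, and an eavesdropper with limited access to the stored bits would wait for it too. We ask what the capacity becomes when *Eve chooses what to learn after the public discussion*. We are not aware of earlier work on this question.

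We answer it for independent erasures and honest-but-curious parties. Hindsight turns out to be worthless to Eve: the capacities equal upper bounds obtained from attacks that ignore the discussion. This remains true if she may query parities, or circuits of size $2^{n^{0.99}}$, instead of single bits.

A new kind of protocol is needed, however. Suppose that Bob receives a tenth of the bits, and that Eve receives none but may afterwards read half of them. If Bob's messages depend on his channel output only through its erasure pattern, as in [4], [5], no positive rate is possible. Yet the 1-private capacity is $1/20$ and the 2-private capacity is $2/45$. In our protocol only $O(\log^3 n)$ of the bits that Bob sends depend on the received values. Its hash functions come from a random coding argument, and we make no claim about computational efficiency.

Wiretappers who select their observations were introduced by Ozarow and Wyner [8]. For message transmission without discussion, selecting is known to be no better than sampling at random [9], [10]. The combination of a noisy observation with selected symbols is taken from [10]. In OT with bounded storage [11] the adversary's function is arbitrary, but it is chosen before the discussion. Leakage chosen afterwards has been studied for computationally secure encryption [12]. The degraded-channel protocols of [6], [7] encrypt Bob's index sets, or their order, in order to hide his choice from an Eve whose observation is fixed.

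Our proofs borrow several ideas. Referring to a secret by its hash is due to Merkle [13], and was used for OT against time-bounded parties in [14]. Random functions that are balanced on every member of a large family of sources appear in [15], [16]. Our entropy sampling argument follows [17], the overlapping index sets follow [7], and the attack that simulates Bob is in the spirit of [18].

Section II defines the problem and states the results. Section III proves achievability and Section IV proves the converses. The appendices construct the hash functions.

## II. Problem Definition and Statement of Results

Alice holds $m$-bit strings $K_0,K_1$ and Bob holds a bit $C$, all independent and uniform. Let $\overline C=C\oplus1$. Alice's channel inputs $X^n$ reach Bob as $Y^n$ through a BEC($\epsilon_1$), and reach Eve as $Z^n$ through an independent BEC($\epsilon_2$). We assume $0<\epsilon_1<1$ and $0<\epsilon_2\le1$. Logarithms are to base 2, $[N]=\{1,\dots,N\}$, and $a^+=\max\{a,0\}$.

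**Definition 1.** In an *$(m,n)$ protocol*, Alice and Bob draw independent private randomness $M_A,M_B$. Alice uses the channel $n$ times. Before, between and after these uses, the parties exchange finitely many public messages. Every transmission is a function of what its sender knows at the time. Bob finally outputs an estimate $\hat K$.

It is a *pattern protocol* if each of Bob's messages is a function of $C$, $M_B$, the earlier public messages and the positions of his erasures so far.

With $F$ denoting the public transcript, the views of Alice, Bob and Eve are
$$U=(K_0,K_1,M_A,F),\qquad V=(C,M_B,Y^n,F),\qquad W=(Z^n,F).$$

**Definition 2.** A sequence of sets $\mathcal Q_n$ of functions $\{0,1\}^n\to\{0,1\}$ is an *admissible query class* if $\mathcal Q_n$ contains the $n$ coordinate functions and $\log\log|\mathcal Q_n|\le n/\log^4n$ for all large $n$.

Fix $\mu\ge0$. A *strategy* $\sigma$ for the holder of a view $O$ makes at most $\mu n$ queries. Each query is a function $f\in\mathcal Q_n$ and is answered by $f(X^n)$. It may depend on $O$, on private coins and on the earlier answers. We write $O^\sigma$ for $O$ together with the coins and answers.

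The protocol may depend on $\mathcal Q_n$. Strategies may depend on the protocol, including its hash functions, and have unlimited computing power.

**Definition 3.** $R$ is an *achievable 2-private rate* if there are $(m,n)$ protocols with $m/n\to R$ such that
$$P[\hat K\ne K_C]\to0,\tag{1}$$
$$\sup_\sigma I\big(K_{\overline C};(V,W)^\sigma\big)\to0,\tag{2}$$
$$I(C;U,W)\to0,\tag{3}$$
$$\sup_\sigma I(K_0,K_1,C;W^\sigma)\to0.\tag{4}$$
It is an *achievable 1-private rate* if this holds with (2) and (3) replaced by $I(K_{\overline C};V)\to0$ and $I(C;U)\to0$. The suprema of these rates are $C_{2P}$ and $C_{1P}$. The suprema over pattern protocols are $C^{\rm pat}_{2P}$ and $C^{\rm pat}_{1P}$.

Queries are omitted from (3) because Alice knows $X^n$. The following theorems hold for every admissible query class and every $\mu\ge0$.

**Theorem 1.**
$$C_{2P}=\Big(\epsilon_2-\frac{\mu}{\epsilon_1}\Big)^+\min\{\epsilon_1,1-\epsilon_1\}.$$

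**Theorem 2.**
$$C_{1P}=\min\Big\{\epsilon_1,\ \frac{(\epsilon_2-\mu)^+}{2},\ (1-\epsilon_1)(\epsilon_2-\mu)^+\Big\}.$$

**Theorem 3.**
$$C^{\rm pat}_{2P}=\big(\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}-\mu\big)^+,$$
$$C^{\rm pat}_{1P}=\min\Big\{\epsilon_1,\ \frac{(\epsilon_2-\mu)^+}{2},\ \big((1-\epsilon_1)\epsilon_2-\mu\big)^+\Big\}.$$

At $\mu=0$ these are the formulas of [5]. If $\epsilon_1>1/2$ and $0<\mu<\epsilon_1\epsilon_2$, pattern protocols are strictly suboptimal in both regimes. If $\epsilon_1\epsilon_2\le\mu<\epsilon_2$, then $C_{2P}=0<C_{1P}$, which cannot happen without queries. Some restriction on $\mathcal Q_n$ is necessary, since one unrestricted query breaks every protocol (see the end of Section IV).

## III. Proof of Achievability

In the protocol of [5], Bob announces a set of received positions and a set of erased positions, in an order determined by $C$. Alice derives a key from each set and encrypts one string with each key. An Eve who moves last spends all her queries on one set.

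We make the sets anonymous. Bob groups the positions into long *packets*, each wholly received or wholly erased. Each packet has a short *name*, which is a hash of its content. Alice publishes the names in random order. Bob recognizes the names of his received packets, and describes his two sets by their places in this list. Alice can translate his description. Eve cannot, and Bob himself does not know which erased packet has which name.

To learn a name, Eve must learn almost the whole packet. She therefore finds out which set a packet belongs to only after paying for it, and her queries spread evenly over the sets. The main work is to prove this when queries involve many packets at once and are chosen with knowledge of the list and the ciphertexts.

We call a quantity *negligible* if it is $n^{-\omega(1)}$, and *distance* means total variation distance. Suppose $S$ is a uniform $a$-bit string, and the law of $(S,O)$ is within distance $\Delta\le1/4$ of a law under which $S$ is uniform and independent of $O$. Then
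$$I(S;O)\le2\Delta a+h(2\Delta),\tag{5}$$
where $h$ is the binary entropy. Indeed, there is a uniform $S'$ independent of $O$ with $P[S\ne S']\le2\Delta$, and Fano's inequality bounds $H(S'|S)\ge I(S;O)$.

### A. The protocol

Fix a rate $R>0$ below the claimed capacity, so that $\mu<1$ and $R<1/2$. Let $n$ be large, and set
$$m=\lfloor Rn\rfloor,\qquad N=\lceil\log^3n\rceil,\qquad \ell=\Big\lfloor\frac n{N+\sqrt N}\Big\rfloor,$$
$$g=\lfloor(1-\epsilon_1)N\rfloor,\qquad s=\lceil n/\log^{7/2}n\rceil,\qquad\gamma=2^{-s/4}.$$
Then $N\ell=n-o(n)$, $s=o(\ell)$ and $N^2=o(s)$. In particular, $Ns=o(n)$ and $\gamma2^{N^2}$ is negligible.

The protocol uses fixed public functions
$$\phi_1,\dots,\phi_N:\{0,1\}^\ell\to\{0,1\}^N,\qquad\psi_0,\psi_1:\{0,1\}^{g\ell}\to\{0,1\}^m.$$
Given disjoint $\ell$-subsets $P_1,\dots,P_N$ of $[n]$, let $x[j]$ be the restriction of $x\in\{0,1\}^n$ to $P_j$. For $J\subseteq[N]$, let $x[J]$ list the $x[j]$, $j\in J$, in increasing order of $j$. The name of packet $j$ is $\tau_j(x)=\phi_j(x[j])$. We abbreviate $X^n$ to $X$.

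**Protocol 1** (for both privacy regimes).

1. **Alice** transmits a uniform $X\in\{0,1\}^n$.
2. **Bob** aborts if he has fewer than $g\ell$ received or fewer than $(N-g)\ell$ erased positions. Otherwise he draws a uniform $g$-subset $G\subset[N]$. He then draws disjoint $\ell$-sets $P_1,\dots,P_N$ uniformly, subject to $P_j$ being received for $j\in G$ and erased for $j\notin G$. He announces $\underline P=(P_1,\dots,P_N)$.
3. **Alice** draws a uniform permutation $\pi$ of $[N]$ and announces the list $\Lambda_i=\tau_{\pi(i)}(X)$, $i\in[N]$. We call the indices $i$ *slots*. If two entries coincide, the protocol aborts.
4. **Bob** computes the names of his packets, and so finds $L_C=\pi^{-1}(G)$. He draws $L_{\overline C}$ uniformly among the $g$-subsets of $[N]$ with $|L_{\overline C}\setminus L_C|=\min\{g,N-g\}$. He announces $(L_0,L_1)$.
5. **Alice** sets $J_c=\pi(L_c)$ and $T_c=\psi_c(X[J_c])$, and announces $E_c=K_c\oplus T_c$ for $c=0,1$.
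6. **Bob** outputs $E_C\oplus\psi_C(X[G])$.

### B. Three lemmas on query trees

A *setting* consists of packets $\underline P$, a set $H\subseteq[N]$ of *hidden* packets, and a subcube $A_0\subseteq\{0,1\}^n$. All free coordinates of $A_0$ must lie in hidden packets, and each $j\in H$ must contain $d_j\ge2s$ of them. Put $d_J=\sum_{j\in J\cap H}d_j$. In this subsection $X$ is uniform on $A_0$.

A *path* is a chain of nonempty sets $A_0\supseteq A_1\supseteq\dots\supseteq A_q$, with $q\le n$, in which each set is obtained from the previous one by fixing the value of a function in $\mathcal Q_n$. A *tree* of depth $q$ is a deterministic adaptive rule for making $q$ queries. It assigns to each $x\in A_0$ a path ending in a *leaf* $A_q\ni x$.

For $x\in A_q$ and $j\in H$ we make the following definitions.

- Packet $j$ is *exposed at time $t$* if $t$ is the first index with $P\big[X[j]=x[j]\mid X\in A_t\big]>2^{-2s}$. No packet is exposed at time 0.
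- Its *surprisal* is
$$\rho_j(x)=-\log P\big[X[j]=x[j]\ \big|\ X\in A_q,\ X[i]=x[i]\text{ for all }i<j\big].$$
Put $\rho_J=\sum_{j\in J\cap H}\rho_j$. By the chain rule, $\rho_H=\log|A_q|$.
- Its *weight* $w_j(x)$ is 0 if it is exposed at some time, and $\min\{\rho_j(x),2\ell\}$ otherwise.

The *ranking* $j_1(x),\dots,j_{|H|}(x)$ lists the exposed packets by time of exposure, and then the others by increasing weight. Ties are broken by index. Weights are nondecreasing along the ranking. None of these definitions involves the hash functions.

The first lemma says that no tree can steer the ranking towards names of its choice.

**Lemma 1.** *There exist $\phi_1,\dots,\phi_N$ such that, for every setting, every tree and all $\lambda_1,\dots,\lambda_{|H|}\in\{0,1\}^N$,*
$$P\big[\tau_{j_a(X)}(X)=\lambda_a\text{ for all }a\big]\le2\cdot2^{-N|H|}.$$

The second turns surprisal into keys.

**Lemma 2.** *Given $\phi_1,\dots,\phi_N$, there exist $\psi_0,\psi_1$ with the following property. Take any setting, any path ending in a set $A$, and any $g$-subsets $J_0,J_1\subseteq[N]$. Put $T_c=\psi_c(X[J_c])$. Let $A'$ be either $A$ or the subset of $A$ on which the hidden packets have prescribed names. Define $(T,a,B)$ in either of two ways:*

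*(a) $T=T_c$, $a=m$ and $B=\{x\in A':\rho_{J_c}\ge m+s\}$, for some $c\in\{0,1\}$;*

*(b) $T=(T_0,T_1)$, $a=2m$ and $B=\{x\in A':\rho_{J_0},\rho_{J_1}\ge m+s,\ \rho_{J_0\cup J_1}\ge2m+2s\}$.*

*Then for every $t\in\{0,1\}^a$,*
$$P[X\in B,\ T=t]\ge2^{-a}\big(P[X\in B]-3\gamma P[X\in A]\big).$$

Both lemmas are proved in Appendix B, and Protocol 1 uses the functions they provide. The third lemma accounts for the cost of the queries.

**Lemma 3.** *For every setting and every tree of depth $q$, with probability at least $1-(2N+1)2^{-s}$,*
$$\sum_{j\in H}w_j\ge d_H-q-5Ns,\tag{6}$$
$$\rho_J\ge d_J-q-2Ns\quad\text{for all }J\subseteq H.\tag{7}$$

*Proof.* Each of the following statements fails with probability at most $2^{-s}$.

(i) $\rho_H\ge d_H-q-s$. There are at most $2^q$ leaves, so those of size below $2^{d_H-q-s}$ have total probability at most $2^{-s}$.

(ii) For a given $j$, $\rho_j\le d_j+s$. Given the leaf and the earlier packets, $X[j]$ takes at most $2^{d_j}$ values.

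(iii) For a given $j$, if $j$ is exposed then $\rho_j\le4s$. Given the path, at most $q2^{2s}$ values of $X[j]$ make $j$ exposed. Those of conditional probability below $2^{-4s}$ have total conditional probability at most $q2^{-2s}\le2^{-s}$.

Subtracting (ii) for $j\in H\setminus J$ from (i) gives (7). By (ii), $\rho_j\le2\ell$, so unexposed packets have $w_j=\rho_j$. Then (i) and (iii) give (6). ∎

### C. Analysis of Protocol 1

**Lemma 4.** *Protocol 1 is 2-private if $R$ is below the value in Theorem 1, and 1-private if $R$ is below the value in Theorem 2.*

*Proof.*

**1) Correctness.** The first abort has probability $e^{-\Omega(n/N)}$ by Hoeffding's inequality. Condition on $\underline P$ and on the bits outside the packets, and apply Lemma 1 with $H=[N]$ and the tree of depth 0. It shows that the second abort has probability at most $N^22^{-N}$. Both probabilities are negligible. Without an abort, $J_C=G$ and Bob outputs $K_C$.

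**2) Bob's privacy.** The first abort depends only on the number of erasures. Given that it does not occur, and given $G$, the law of $\underline P$ is invariant under permutations of $[n]$, and is therefore uniform. Hence $G$ is uniform and independent of $(K_0,K_1,C,X,Z^n,\underline P,\pi)$.

It follows that $(L_0,L_1)$ is independent of this tuple. For either value of $C$, it is uniform over the pairs of $g$-sets with the prescribed overlap. The second abort depends only on $(X,\underline P)$. Thus $I(C;U,W)=0$.

**3) Reduction to a tree.** Three observers remain, and we treat them together. The last column of the table will be their uncertainty per position of a hidden packet.

| Observer | Protected data | $H$ | $q$ | $\kappa$ |
|---|---|---|---|---|
| Eve | $K_0,K_1,C$ | $[N]$ | $\lfloor\mu n\rfloor$ | $\epsilon_2-\mu$ |
| Bob and Eve (2-privacy) | $K_{\overline C}$ | $[N]\setminus G$ | $\lfloor\mu n\rfloor$ | $\epsilon_2-\mu/\epsilon_1$ |
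| Bob (1-privacy) | $K_{\overline C}$ | $[N]\setminus G$ | $0$ | $1$ |

Condition on there being no first abort. Remove the second abort, and instead tell Bob $\pi^{-1}(j)$ for $j\in G$. He computes these slots himself when the names are distinct, so these changes move the joint law by a negligible distance. Call the result the *real experiment*.

Give the observer side information $\Theta$, consisting of:

- its coins, $\underline P$, $L_0$, $L_1$ and the bits of $X$ outside the packets;
- $Z^n$, if Eve takes part;
- $(C,K_C,M_B,Y^n,G,\pi^{-1}|_G)$, if Bob takes part.

Then $\Theta$ is independent of the protected data, and it determines $H'=\pi^{-1}(H)$. Given $\Theta$ and the protected data, $X$ is uniform on a subcube $A_0$, and $\pi|_{H'}$ is an independent uniform bijection onto $H$. For Eve alone these statements use part 2.

If Eve takes part, then except with negligible probability $d_j\ge\epsilon_2\ell-s$ for every hidden packet. For Bob alone, $d_j=\ell$. Fix the protected data and a value of $\Theta$ satisfying these bounds. We then have a setting, and
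$$\frac{d_H-q}{|H|}\ge(\kappa-o(1))\frac nN.\tag{8}$$

From now on $\Lambda$ denotes the list restricted to $H'$. Let $E$ denote $(E_0,E_1)$ for Eve, and $E_{\overline C}$ for the other observers. Apart from functions of $\Theta$, the observer sees $\Lambda$, $E$, and the leaf reached by $X$ in a tree $\mathcal T_{\Lambda,E}$. We may assume that this tree has depth exactly $q$.

In the *ideal experiment*, $E$ is replaced by an independent uniform string before the tree is chosen. The observer's entire view is then independent of the protected data.

**4) Enough surprisal remains in the ideal experiment.** Let $i_a=\pi^{-1}(j_a)$ be the slots of the ranked packets. Fix $E=e$, a list $\lambda$, and an ordering $(u_1,\dots,u_{|H|})$ of $H'$. For each $x$, exactly one bijection sends every $u_a$ to the packet $j_a(x)$ ranked by $\mathcal T_{\lambda,e}$. Applying Lemma 1 to this fixed tree gives
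$$P[\Lambda=\lambda,\ i_a=u_a\ \forall a\mid E=e]=\frac{P[\tau_{j_a(X)}(X)=\lambda_{u_a}\ \forall a]}{|H|!}\le\frac{2\cdot2^{-N|H|}}{|H|!}.$$
Summing over $\lambda$ shows that each ordering of the slots has at most twice its uniform probability.

Fix $L\subseteq H'$, and apply Hoeffding's inequality for sampling without replacement [19]. Except with the negligible probability $2Ne^{-2\sqrt N}$, for every $v$ the last $v$ slots include at least $v|L|/|H|-N^{3/4}$ members of $L$. Each set $\{j:w_j>y\}$ is a final segment of the ranking. Therefore
$$\rho_{\pi(L)}\ge\sum_{j\in\pi(L)}w_j=\int_0^{2\ell}\big|\{j\in\pi(L):w_j>y\}\big|\,dy\ge\frac{|L|}{|H|}\sum_{j\in H}w_j-2\ell N^{3/4}.$$

Given $E$, there are at most $2^{N^2}$ possible trees. By Lemma 3 and a union bound, (6) holds for the tree actually used, except with negligible probability. Together with (8), this gives
$$\rho_{\pi(L)}\ge\frac{|L|}{N}\,\kappa n-o(n).\tag{9}$$

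For Eve, apply (9) to $L_0$, $L_1$ and $L_0\cup L_1$. Their densities in $[N]$ tend to $1-\epsilon_1$, $1-\epsilon_1$ and $\min\{1,2(1-\epsilon_1)\}$. In both privacy regimes,
$$R<(\epsilon_2-\mu)\min\{1-\epsilon_1,1/2\}.$$
So the surprisal inequalities of Lemma 2(b) hold.

For the other observers, apply (9) to $L_{\overline C}\setminus L_C$, whose density tends to $\min\{\epsilon_1,1-\epsilon_1\}$. In the relevant regime, $R<\kappa\min\{\epsilon_1,1-\epsilon_1\}$. So the inequality of Lemma 2(a) holds with $c=\overline C$.

Let $\mathcal G$ be the event that the relevant inequalities hold. We have shown that $P_{\rm ideal}[\mathcal G^c]$ is negligible.

**5) The two experiments are close.** Consider an outcome $\omega=(\pi,\lambda,e,A)$, where $A$ is a leaf of $\mathcal T_{\lambda,e}$. Let $A'$ be the part of $A$ with the names prescribed by $(\pi,\lambda)$, and let $T,a,B$ be as in Lemma 2. Then
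$$P_{\rm ideal}[\omega,\mathcal G]=\frac{2^{-a}P[X\in B]}{|H|!}.$$
In the real experiment, $E=e$ means that $T$ takes one particular value $t$. By Lemma 2,
$$P_{\rm real}[\omega]=\frac{P[X\in A',\,T=t]}{|H|!}\ge P_{\rm ideal}[\omega,\mathcal G]-\frac{3\gamma2^{-a}P[X\in A]}{|H|!}.$$
The last term sums to at most $3\gamma2^{N^2}$ over all $\omega$. The distance between the two laws of $\omega$ is therefore at most
$$P_{\rm ideal}[\mathcal G^c]+3\gamma2^{N^2}.$$
This is negligible, uniformly over strategies. Averaging over $\Theta$ and the protected data, and applying (5), proves the remaining privacy conditions. ∎

### D. Pattern protocols

**Lemma 5.** *Pattern protocols achieve all rates below the respective values in Theorem 3.*

*Proof.* Delete step 3 of Protocol 1 and let $\pi$ be the identity. The result is a pattern protocol. Parts 1, 2, 3 and 5 of the preceding proof apply with the list and the random bijection removed, and with $A'=A$.

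In the ideal experiment the tree is now independent of $X$ given $\Theta$, so (7) replaces part 4. For Eve, it gives the inequalities of Lemma 2(b) when
$$R<(1-\epsilon_1)\epsilon_2-\mu,\qquad2R<\min\{1,2(1-\epsilon_1)\}\,\epsilon_2-\mu.$$
It gives the inequality of Lemma 2(a) for Bob and Eve when $R<\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}-\mu$, and for Bob alone when $R<\min\{\epsilon_1,1-\epsilon_1\}$. A positive rate below either value in Theorem 3 meets the conditions of its regime. ∎

## IV. Proof of Converse

The attacks in Lemmas 6–8 query single bits, so they are available in every admissible class. We use two known results.

**Fact A** ([5, Lemmas 7 and 9]). In any protocol, $(K_0,K_1,M_A)$ and $(C,M_B,Y^n)$ are conditionally independent given $(X,F)$. If (1) holds and $I(C;U)\to0$, then $H(K_0,K_1\mid X,F)=o(n)$.

**Fact B** ([20]). Suppose Alice and Bob use a memoryless broadcast channel $p_{YZ|X}$ $n$ times, with public discussion, and agree with vanishing error on a uniform key $K$ satisfying $I(K;Z^n,F)=o(n)$. Then the key rate is at most the single-letter quantity $\max_{p_X}I(X;Y|Z)$. For independent BEC($\epsilon_1$) and BEC($\epsilon'$), this equals $(1-\epsilon_1)\epsilon'$.

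**Lemma 6.** $C_{2P}\le(\epsilon_1\epsilon_2-\mu)^+$ *and* $C_{1P}\le\min\{\epsilon_1,(\epsilon_2-\mu)^+/2\}$.

*Proof.* Suppose an observer misses $D\sim\mathrm{Bin}(n,p)$ positions, and reads as many of them as the budget allows. Its final view $O$ satisfies
$$H(X\mid O)\le\mathbb E(D-\lfloor\mu n\rfloor)^+\le n(p-\mu)^++o(n).\tag{10}$$
For Bob and Eve together, $p=\epsilon_1\epsilon_2$. Condition (2) and Fact A give
$$m\le H(K_{\overline C}\mid O)+o(1)\le H(X\mid O)+o(n).$$
For Eve alone, $p=\epsilon_2$, and the same argument applied to $(K_0,K_1)$ bounds $2m$. For Bob alone, who makes no queries, it gives $m\le n\epsilon_1+o(n)$. ∎

**Lemma 7.** $C_{1P}\le(1-\epsilon_1)(\epsilon_2-\mu)^+$ *and* $C_{2P}\le(1-\epsilon_1)(\epsilon_2-\mu/\epsilon_1)^+$.

*Proof.* Let Eve mark each position independently with probability $\theta$. Let $\tilde Z^n$ be $Z^n$ with the marked positions revealed. This is the output of a BEC($\epsilon_2(1-\theta)$) independent of Bob's channel. If $\mu=0$, take $\theta=0$ below.

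For 1-privacy, take $\theta\epsilon_2<\mu$. Eve can obtain $\tilde Z^n$ within her budget, except on an exponentially unlikely event determined by her view. That event contributes $o(1)$ to the mutual information, so (4) gives $I(K_0;\tilde Z^n,F\mid C=0)\to0$. Run with $C=0$, the protocol thus makes $K_0$ a secret key against $\tilde Z^n$. By Fact B,
$$R\le(1-\epsilon_1)\epsilon_2(1-\theta).\tag{11}$$
Let $\theta$ increase to $\min\{1,\mu/\epsilon_2\}$.

For 2-privacy, take $\theta\epsilon_1\epsilon_2<\mu$. Eve alone may be unable to afford $\tilde Z^n$. With Bob's help she can afford it, because they need only query the marked positions that both missed. So (2) gives $I(K_0;\tilde Z^n,F\mid C=1)\to0$. Also,
$$I(C;K_0,\tilde Z^n,F)\le I(C;U)\to0,$$
since $\tilde Z^n$ is obtained from $X$ by erasures independent of $(U,C)$.

Apply Pinsker's inequality to both statements. The law of $(K_0,\tilde Z^n,F)$ given $C=0$ is within $o(1)$ of its law given $C=1$. That law is within $o(1)$ of one in which $K_0$ is uniform and independent of $(\tilde Z^n,F)$. By (5), $I(K_0;\tilde Z^n,F\mid C=0)=o(n)$, so (11) holds again. Let $\theta$ increase to $\min\{1,\mu/(\epsilon_1\epsilon_2)\}$. ∎

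Lemmas 4, 6 and 7 prove Theorems 1 and 2. Theorem 3 follows from Lemmas 5 and 6 and the next bound.

**Lemma 8.** *Pattern protocols satisfying (1) and (4) have $R\le((1-\epsilon_1)\epsilon_2-\mu)^+$.*

*Proof.* Let $S$ be the set of positions that Bob receives. The tuples $(K_0,K_1,M_A)$ and $(C,M_B,S)$ are independent. In a pattern protocol, each public message is a function of one of these tuples and the earlier messages. Every event $\{F=f\}$ is therefore a product set, and the tuples remain independent given $F$. Eve's erasure pattern is independent of the pair.

Eve samples $(M_B^*,S^*)$ from the law of $(M_B,S)$ given $F$ and $C=0$. Conditioned on $C=0$, replacing $(M_B,S)$ by this sample preserves its joint law with Alice's view and Eve's erasure pattern. This has two consequences. First, Bob's decoder recovers $K_0$ from $(M_B^*,S^*,X|_{S^*},F)$ with vanishing error. Second, the number of positions of $S^*$ that Eve missed is $\mathrm{Bin}(n,(1-\epsilon_1)\epsilon_2)$.

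Eve reads as many of these positions as she can. Fano's inequality and the estimate in (10) give
$$H(K_0\mid W^\sigma,C=0)\le n\big((1-\epsilon_1)\epsilon_2-\mu\big)^++o(n).$$
By (4), the left side is $m-o(1)$. ∎

*Remark.* Suppose all Boolean queries were allowed. Given $C=0$, the strings $K_0$ and $\hat K$ agree with probability $1-o(1)$, and by Fact A they are conditionally independent given $(X,F)$. So the best guess of $K_0$ from $(X,F)$ is correct with probability $1-o(1)$. Once $F$ is known, the first bit of this guess is a Boolean function of $X$. Querying it violates (4).

## Appendix A: A Concentration Lemma

Call a measure $\nu$ on a finite set $\Omega$ *$a$-light* if $\nu(\Omega)\le1$ and every point has mass at most $2^{-a-s}$. A function $\chi:\Omega\to\{0,1\}^a$ *balances* $\nu$ if
$$\big|\nu(\chi^{-1}(t))-2^{-a}\nu(\Omega)\big|\le\gamma2^{-a}\quad\text{for all }t.$$

**Lemma 9.** *Let $a\le n$, and fix at most $\Gamma=2^{n^2}|\mathcal Q_n|^n$ measures on $\Omega$, all $a$-light. For large $n$, a uniformly random $\chi$ balances all of them with probability at least $1-2^{-n}$.*

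*Proof.* For fixed $\nu$ and $t$, the quantity $\nu(\chi^{-1}(t))$ is a sum of independent terms in $[0,2^{-a-s}]$. Its mean is $2^{-a}\nu(\Omega)$ and its variance is at most $2^{-2a-s}$. By Bernstein's inequality, it deviates by more than $\gamma2^{-a}$ with probability at most
$$2\exp(-\gamma^22^s/3)=2\exp(-2^{s/2}/3).$$
There are at most $2^n\Gamma$ pairs $(\nu,t)$. Admissibility gives $\log\Gamma\le n^2+n2^{n/\log^4n}=o(2^{s/2})$, so a union bound completes the proof. ∎

There are at most $2^{O(n\log n)}|\mathcal Q_n|^n$ choices of a setting and a path. Lemma 9 therefore applies to any family indexed by a setting, a path and $O(n)$ further bits. Trees are too numerous for such a union bound, so the proofs below work with paths.

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose the $\phi_j$ independently and uniformly. For a setting, a tree and names $\lambda_1,\dots,\lambda_{|H|}$, let
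$$\mathcal E_a=\{x\in A_0:\tau_{j_b(x)}(x)=\lambda_b\text{ for all }b\le a\}.$$

Split $\mathcal E_{a-1}$ into pieces $B$ according to the packet $j=j_a(x)$, whether it is exposed, and a node of the tree. If $j$ is exposed, the node is the set $A_t$ at which this happens, and we put $A^B=A_{t-1}$. Otherwise the node is the leaf $A_q$, and we put $A^B=A_q$. Define
$$\nu_B(y)=P\big[X\in B,\ X[j]=y\mid X\in A^B\big].$$
For $x\in B$, packet $j$ is still unexposed at $A^B$. Hence $\nu_B(y)\le2^{-2s}\le2^{-N-s}$, and $\nu_B$ is $N$-light.

The measure $\nu_B$ depends on the tree only through the path to its node. For a leaf this is immediate. For exposure at time $t$, all packets ranked before $j$ are exposed by time $t$, so their identities and order are determined by $x$ and $A_0,\dots,A_t$.

Thus $\nu_B$ is specified by a setting, a path, the exposure flag, the data $(a,j,\lambda_1,\dots,\lambda_{a-1})$, and the functions $\phi_i$ with $i\ne j$. It does not involve $\phi_j$. Condition on the other functions and apply Lemma 9 to $\phi_j$, then take a union bound over $j$. With probability at least $1-N2^{-n}$, every measure of this form is balanced by its $\phi_j$. Fix such functions.

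For every tree and every piece, we now have
$$P[X\in B,\ \tau_j(X)=\lambda_a]\le2^{-N}P[X\in B]+\gamma P[X\in A^B].$$
For a fixed $j$, the probabilities $P[X\in A^B]$ sum to at most $2q+1$. This is because each level of the tree partitions $A_0$ and each node has at most two children. Summing over the pieces gives
$$P[\mathcal E_a]\le2^{-N}P[\mathcal E_{a-1}]+N(2n+1)\gamma.$$
By induction,
$$P[\mathcal E_{|H|}]\le2^{-N|H|}+N^2(2n+1)\gamma\le2\cdot2^{-N|H|},$$
where the last step holds because $\gamma2^{N^2}$ is negligible. ∎

*Proof of Lemma 2.* Write $P_A$ for probability given $X\in A$. We first note that, for all $J$, $y$ and $u$,
$$P_A\big[X[J]=y,\ \rho_J(X)\ge u\big]\le2^{-u}.\tag{12}$$
To see this, expand $P_A[X=x]$ by the chain rule over the hidden packets. If $\rho_J(x)\ge u$, the factors indexed by $J\cap H$ have product at most $2^{-u}$. With $x[J]=y$ fixed, sum the remaining factors over the other packets, starting from the last. The sum is at most 1.

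Choose $\psi_0,\psi_1$ independently and uniformly. Every family of measures below is indexed by a setting, a path and $O(n)$ bits.

In case (a), and for both values of $c$ in case (b), the measure $y\mapsto P_A[X\in B,X[J_c]=y]$ is $m$-light by (12). Require $\psi_c$ to balance all these measures. Then
$$\big|P_A[X\in B,T_c=t_c]-2^{-m}P_A[X\in B]\big|\le\gamma2^{-m},\tag{13}$$
which proves (a).

In case (b), for each $y$ consider the measure
$$z\mapsto2^{m+s}P_A\big[X\in B,\ X[J_0]=z,\ X[J_1]=y\big].$$
Its total mass is at most 1, by (12) for $J_1$. Its point masses are at most $2^{-m-s}$, by (12) for $J_0\cup J_1$. Require $\psi_0$ to balance these measures too. This gives
$$P_A\big[X\in B,\ T_0=t_0,\ X[J_1]=y\big]\le2^{-2m-s+1}.\tag{14}$$

By (13) and (14), the measure
$$y\mapsto2^{m-1}P_A\big[X\in B,\ T_0=t_0,\ X[J_1]=y\big]$$
is $m$-light. It does not involve $\psi_1$. Condition on $\psi_0$ and require $\psi_1$ to balance all such measures. By Lemma 9, all our requirements hold together with positive probability. For such a choice,
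$$\begin{aligned}P_A[X\in B,T_0=t_0,T_1=t_1]&\ge2^{-m}P_A[X\in B,T_0=t_0]-2\gamma2^{-2m}\\&\ge2^{-2m}\big(P_A[X\in B]-3\gamma\big).\end{aligned}$$
Multiplying by $P[X\in A]$ proves (b). ∎
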